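# WHEN LOCAL MINIMIZATION SOLVES ELLIPTIC INVERSE PROBLEMS WITH NONLINEAR PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified output least-squares (MOLS) functional is convex when the unknown enters an elliptic problem linearly. We consider coefficients $\sigma(a(x))$, where $\sigma$ is smooth and $a$ takes values in a compact set. Neither the functional nor the set of coefficients need then be convex. We give a pointwise condition on $\sigma$ that is necessary and sufficient for the following property: under both Dirichlet and Neumann conditions, for all loads and all interior data in $H^1$, every point satisfying the first-order and second-order optimality conditions attains the minimum of the convexified problem. Under this condition, warm-started local minimization with geometrically decreasing $H^1$ regularization approaches that minimum from every initial guess. The same holds for finite elements with a suitably coupled mesh size. For the principal axes of an anisotropic conductivity with known principal values, the condition holds if and only if the dimension is at least three or there is a single experiment. In the plane, two experiments with smooth exact data can produce a strict spurious local minimizer. On smooth three-dimensional domains, eight generic sources suffice for the scheme to recover a smooth conductivity of this type as the noise vanishes.

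*2020 Mathematics Subject Classification.* 35R30, 49K20, 49N45, 65N21, 90C26.

*Key words and phrases.* Modified output least-squares, nonlinear parameters, spurious local minima, regularization, anisotropic conductivity.

## 1. Introduction

The coefficients of a material often depend nonlinearly on a few internal variables, such as the direction of its fibres. Identifying these variables leads to nonconvex optimization problems. Convergence theory usually concerns their global minimizers, whereas algorithms deliver local ones.

As a model, consider $N$ experiments

$$-\nabla\cdot(\sigma(a)\nabla u_j)=f_j\ \text{ in }\Omega\subset\mathbb R^d,\qquad u_j=0\ \text{ on }\partial\Omega,\qquad j=1,\dots,N. \tag{1.1}$$

The field $a$ is to be found from a measurement $z$ of $u=(u_1,\dots,u_N)$. A basic example is

$$\sigma(R)=R\Lambda R^T,\qquad R\in SO(d), \tag{1.2}$$

where $\Lambda$ is a known positive diagonal matrix and the principal axes are unknown. The range of (1.2) lies on a sphere, so no change of variables makes the set of admissible coefficients convex.

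For linear $\sigma$, Knowles [9] and Gockenbach and Khan [6] showed that the misfit $u(a)-z$, measured in the energy norm of the trial coefficient, is a convex function of $a$. Jadamba, Khan, Kahler and Sama [8] extended this MOLS functional to nonlinear $\sigma$. They found a term of indefinite sign in its second derivative, and proved convergence of discrete global minimizers. They asked which geometric properties survive the nonlinearity, and raised the question of stability under data perturbation.

The objective of this paper is to determine when the main consequence of convexity survives, namely that local optimality implies global optimality. Call a parameter *stable* if it satisfies the first-order and second-order necessary conditions. Let $J_*$ be the minimum of the MOLS over all coefficients with values in the convex hull of the range of $\sigma$. We prove the following.

- Stable points attain $J_*$, for all domains, loads and data and for both Dirichlet and Neumann conditions, if and only if $\sigma$ satisfies a pointwise condition. The same condition characterizes convergence to $J_*$ of warm-started continuation in the regularization parameter (Theorem 3.5). It also gives convergence of a finite element version (Theorem 4.1).
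- If $N<d$, the unregularized MOLS has no spurious local minimizers, for any loads and data, if and only if certain linear functions have none on the parameter set (Theorem 3.6).
- The anisotropic law (1.2) satisfies the condition for every $N$ if $d\ge3$, and for $N=1$ if $d=2$. In all remaining cases there are strict spurious local minimizers with exact smooth data (Theorems 5.1 and 5.2).
- For (1.2) with $d\ge3$ and sufficiently rich smooth exact states, the true conductivity is the only one given by a stable point. Continuation recovers it as the noise vanishes (Theorem 5.4).

The mechanism is as follows. The second derivative of the MOLS is the sum of a local curvature term and a nonnegative nonlocal term. A finely layered perturbation can make the nonlocal term negligible and so expose negative curvature. For a rotation in a plane, layers parallel to that plane do this for all experiments at once. Such layers exist only if $d\ge3$.

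Layered variations are classical in the control of coefficients. They give pointwise necessary conditions; see Raitums [13] and Lou and Yong [11]. They also justify convexification when there are fewer states than dimensions [18], and Theorem 3.6 rests on this idea. Convexification fails for general systems [14, 20]. Layering along a common principal axis goes back to Schulgasser's polycrystals [15]. The analysis of linear functions on a conjugacy class is that of Brockett [4].

Levin, Kileel and Boumal [10] study in finite dimensions when stationarity passes from a parametrization to its range. Here it must pass to the convex hull of the range, and this depends on the differential equation. Landscapes and globalized solvers for finitely many linear unknowns are studied in [1, 7], and a different continuation method in [12]. We know of no earlier global convergence result for local minimization of the regularized MOLS over a nonconvex set of coefficients.

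## 2. Stable points and derivative formulae

Let $d\ge2$, $N\ge1$ and $\mathbb M=\mathbb R^{N\times d}$. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $\|\cdot\|$ denote the $L^2$ norm. The space $V$ is either $H_0^1(\Omega;\mathbb R^N)$ or $H^1(\Omega;\mathbb R^N)/\mathbb R^N$, with $\|v\|_V=\|\nabla v\|$. The load is $m\in V^*$ and the data are $z\in V$.

Let $P$ be a nonempty compact subset of a Euclidean space. A map on a compact set is called smooth if it has a smooth extension. A *law* is a smooth map $\sigma$ from $P$ to the symmetric operators on $\mathbb M$ such that

$$\alpha|U|^2\le\sigma(p)U:U\le\beta|U|^2,\qquad \alpha>0.$$

A conductivity matrix $Q$ acts by $U\mapsto UQ$, so (1.1) is included. So are coupled systems. Set

$$A=L^\infty(\Omega;P),\qquad \hat A=L^\infty(\Omega;\operatorname{conv}\sigma(P)),\qquad T(q,u,v)=\int_\Omega q\nabla u:\nabla v .$$

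For $q\in\hat A$, let $u_q\in V$ solve $T(q,u_q,\cdot)=m$, and write $u(a)=u_{\sigma(a)}$. Define

$$\hat J(q)=\tfrac12T(q,u_q-z,u_q-z),\qquad J(a)=\hat J(\sigma(a)),\qquad J_\kappa(a)=J(a)+\kappa\|\nabla a\|^2 .$$

For $\kappa>0$ the domain of $J_\kappa$ is $A\cap H^1$, and $J_0=J$ on $A$. We have

$$\hat J(q)=\tfrac12T(q,z,z)-m(z)+\max_{v\in V}\{m(v)-\tfrac12T(q,v,v)\}. \tag{2.1}$$

Hence $\hat J$ is convex and weak* lower semicontinuous, and $J_*=\min_{\hat A}\hat J$ exists.

For $p\in P$ and $U,Z\in\mathbb M$, put

$$H(p,U,Z)=\tfrac12\big(\sigma(p)Z:Z-\sigma(p)U:U\big),\qquad \Gamma(p,U,Z)=H(p,U,Z)-\min_PH(\cdot,U,Z).$$

For $F\in L^2(\Omega;\mathbb M)$, put

$$\mathcal N_q(F)=\max_{v\in V}\Big\{2\int_\Omega F:\nabla v-T(q,v,v)\Big\}.$$

Then $\mathcal N_q^{1/2}$ is a seminorm, $\mathcal N_q(F)\le\|F\|^2/\alpha$, and $\mathcal N_q(qE)\le\int qE:E$.

**Lemma 2.1.** *For $q,q'\in\hat A$ and $u=u_q$,*

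$$\hat J(q')-\hat J(q)=\tfrac12T(q'-q,z,z)-\tfrac12T(q'-q,u,u)+\tfrac12\mathcal N_{q'}\big((q'-q)\nabla u\big). \tag{2.2}$$

*Consequently, for every $a\in A$,*

$$0\le J(a)-J_*\le\int_\Omega\Gamma(a,\nabla u(a),\nabla z). \tag{2.3}$$

*Proof.* Write (2.1) for $q'$, substitute $u-v$ for $v$, and use $T(q,u,v)=m(v)$. This gives (2.2). For (2.3), drop the last term of (2.2) and note that a linear function has the same minimum on $\sigma(P)$ as on its convex hull. □

**Definition 2.2.** A *deformation* is a smooth map $\Phi:P\times[0,1]\to P$ with $\Phi(p,0)=p$. It is *two-sided* if it is given on $P\times[-1,1]$. A parameter $a$ is a *stable point* of $J_\kappa$ if, with $a_t=\Phi(a,t\phi)$ and $\phi\in C_c^\infty(\Omega)$:

1. $\frac{d}{dt}J_\kappa(a_t)\ge0$ at $t=0^+$ for every deformation and every $\phi\ge0$;
2. $\frac{d^2}{dt^2}J_\kappa(a_t)\ge0$ at $t=0$ for every two-sided deformation and every $\phi$.

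Every local minimizer is stable. This holds even if local minimality is understood only in the norm of $L^\infty$, or of $L^\infty\cap H^1$ when $\kappa>0$.

Given $\Phi$, dots denote $t$-derivatives at $0$ of $\sigma(\Phi(p,t))$ and $H(\Phi(p,t),U,Z)$. Let $u=u(a)$ and $X=(a,\nabla u,\nabla z)$. Expanding (2.2) gives the derivative formulae of [8] in the form

$$\frac{d}{dt}J(a_t)\Big|_{0}=\int_\Omega\phi\,\dot H(X),\qquad
\frac{d^2}{dt^2}J(a_t)\Big|_{0}=\int_\Omega\phi^2\ddot H(X)+\mathcal N_{\sigma(a)}\big(\phi\,\dot\sigma(a)\nabla u\big). \tag{2.4}$$

By the chain rule, with $C$ depending only on $\Phi$ and a bound for $\|\phi\|_\infty$,

$$\Big|\frac{d^j}{dt^j}\|\nabla a_t\|^2\Big|_{t=0}\le C\big(\|\nabla a\|^2+\|\nabla\phi\|^2\big),\qquad j=1,2. \tag{2.5}$$

For a unit vector $n\in\mathbb R^d$ and $F\in\mathbb M$, the pointwise counterpart of $\mathcal N$ is

$$\gamma_n(p,F)=\max_{\eta\in\mathbb R^N}\{2Fn\cdot\eta-\sigma(p)(\eta\otimes n):(\eta\otimes n)\}.$$

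It is nonnegative, and it vanishes exactly when $Fn=0$.

**Definition 2.3.** A triple $(p,U,Z)\in P\times\mathbb M^2$ is *stable* if $\dot H\ge0$ for every deformation, and

$$\ddot H+\gamma_n(p,\dot\sigma(p)U)\ge0$$

for every two-sided deformation and every unit vector $n$. The law is *benign* if $\Gamma=0$ at every stable triple.

**Remark 2.4.** This condition does not involve the domain, the loads or the data. It holds if $\sigma$ is a diffeomorphism onto a convex set, because moving $\sigma(p)$ along segments is then a deformation. This covers the laws $a$, $a^3$ and $1/a$ of [8] on compact positive intervals. Our interest lies in nonconvex ranges.

## 3. A criterion for global optimality

Regularized stable points need not converge strongly. We therefore test them with layers that are finer than their own oscillations, but coarse enough for the penalty to be negligible.

Fix positive numbers $\ell_k\to0$. Call a sequence $f_k\in L^2(\Omega)$, extended by zero, *slow* if $|f_k|^2$ is equi-integrable and

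$$\sup_{|y|\le\ell_k}\|f_k(\cdot+y)-f_k\|\to0 .$$

The same then holds for $|y|\le C\ell_k$. Sequences converging in $L^2$ are slow. So are uniformly bounded sequences with $\ell_k\|\nabla f_k\|_{L^2(\Omega)}\to0$. Slowness is preserved by continuous maps of at most linear growth.

For a slow sequence, let $\tilde f_k\in C_c^\infty(\Omega)$ be obtained by setting $f_k$ to zero within distance $2\ell_k$ of $\partial\Omega$ and then mollifying with radius $\ell_k$. Since the gradient of the mollifier has mean zero,

$$\|\tilde f_k-f_k\|+\ell_k\|\nabla\tilde f_k\|\to0,\qquad |\tilde f_k|+\ell_k|\nabla\tilde f_k|\le C\|f_k\|_\infty. \tag{3.1}$$

**Lemma 3.1.** *If $q_k\in\hat A$ is slow, then so is $\nabla u_{q_k}$.*

*Proof.* Write $u_k=u_{q_k}$ and $m(v)=\int M:\nabla v$ with $M\in L^2$.

We first prove equi-integrability, for which it suffices to work along subsequences. The decomposition lemma [5, Lemma 1.2] applies to any bounded sequence $u_k$ in $H^1$. It gives, along a subsequence, a bounded sequence $v_k$ in $H^1$ with $|\nabla v_k|^2$ equi-integrable that agrees with $u_k$ outside sets of measure tending to zero.

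In the Dirichlet case, let $u\in V$ be a weak subsequential limit of $u_k$, so that $v_k\to u$ in $L^2$. Replace $v_k$ by $u+\zeta_k(v_k-u)$, where the cutoffs $\zeta_k$ exhaust $\Omega$ slowly enough that $\|(v_k-u)\otimes\nabla\zeta_k\|\to0$.

In both cases $w_k=u_k-v_k$ is bounded in $V$ and $\nabla w_k\to0$ in measure. Therefore

$$\alpha\|\nabla w_k\|^2\le T(q_k,w_k,w_k)=\int_\Omega(M-q_k\nabla v_k):\nabla w_k\to0,$$

and $|\nabla u_k|^2$ is equi-integrable.

Now let $|y_k|\le\ell_k$, and put $\Delta_kf=f(\cdot+y_k)-f$. For $0\le\zeta\in C_c^\infty(\Omega)$ and large $k$, the equation gives

$$\int\big[q_k(\cdot+y_k)\nabla\Delta_ku_k+(\Delta_kq_k)\nabla u_k-\Delta_kM\big]:\nabla(\zeta\Delta_ku_k)=0 .$$

The last two terms in brackets tend to zero in $L^2$. Also, $\Delta_ku_k\to0$ in $L^2$ on the support of $\zeta$. Thus $\int\zeta|\nabla\Delta_ku_k|^2\to0$. Equi-integrability controls the region near the boundary. □

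**Lemma 3.2.** *Let $\chi$ be a bounded periodic function of mean zero, and put $\chi_k(x)=\chi(n\cdot x/\ell_k)$. If $F_k$ is slow and $F_kn=0$, then $\mathcal N_q(\chi_kF_k)\to0$ uniformly in $q\in\hat A$.*

*Proof.* By (3.1) we may replace $F_k$ by $\tilde F_k$, which also annihilates $n$. Let $\omega$ be a bounded primitive of $\chi$, and put $\omega_k(x)=\omega(n\cdot x/\ell_k)$. Then $\chi_k=\ell_k\partial_n\omega_k$ and $\operatorname{div}(\omega_k\tilde F_k)=\omega_k\operatorname{div}\tilde F_k$. Two integrations by parts give

$$\int\chi_k\tilde F_k:\nabla v=\ell_k\int\omega_k\big(\operatorname{div}\tilde F_k\cdot\partial_nv-\partial_n\tilde F_k:\nabla v\big)$$

for smooth $v$, and by density for $v\in V$. The right side is $o(1)\|v\|_V$ by (3.1). □

A *test sequence* is a sequence $\phi_k\in C_c^\infty(\Omega)$ with $|\phi_k|+\ell_k|\nabla\phi_k|\le C$.

**Proposition 3.3.** *Let $\sigma$ be benign. Let $X_k=(a_k,U_k,Z_k)$ be slow, with $a_k\in A$. Let $q_k\in\hat A$ satisfy $q_k-\sigma(a_k)\to0$ in measure. Assume that*

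$$\liminf\int\phi_k\dot H(X_k)\ge0 \tag{3.2}$$

*for all deformations and nonnegative test sequences, and that*

$$\liminf\Big[\int\phi_k^2\ddot H(X_k)+\mathcal N_{q_k}\big(\phi_k\dot\sigma(a_k)U_k\big)\Big]\ge0 \tag{3.3}$$

*for all two-sided deformations and test sequences. Then $\int\Gamma(X_k)\to0$.*

*Proof.* By equi-integrability, every subsequence has a further subsequence and a finite measure $\mu$ on $P\times\mathbb M^2$ such that $\int g(X_k)\to\int g\,d\mu$ for all continuous $g$ of at most quadratic growth. It suffices to show that the support of $\mu$ consists of stable triples.

Let $\psi\ge0$ be continuous with compact support in $P\times\mathbb M^2$. Let $\psi_k$ be the smoothing (3.1) of $\psi(X_k)$. This is a nonnegative test sequence, and (3.2) gives $\int\psi\dot H\,d\mu\ge0$.

Fix a two-sided deformation and a unit vector $n$. For $X=(p,U,Z)$, let $\eta(X)$ be the maximizer defining $\gamma_n(p,\dot\sigma(p)U)$. Put

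$$E(X)=\eta(X)\otimes n,\qquad F(X)=\dot\sigma(p)U-\sigma(p)E(X).$$

These maps are continuous. The equation for the maximizer gives $Fn=0$ and $\gamma_n=\sigma(p)E:E$.

Take $\phi_k=\chi_k\psi_k$ with $\chi=\cos$ or $\chi=\sin$. In $L^2$,

$$\phi_k\dot\sigma(a_k)U_k=q_k\,\chi_k(\psi E)(X_k)+\chi_k(\psi F)(X_k)+o(1).$$

Lemma 3.2 applies to the second term. Hence

$$\mathcal N_{q_k}\big(\phi_k\dot\sigma(a_k)U_k\big)\le\int\chi_k^2\,(\psi^2\gamma_n)(X_k)+o(1).$$

Adding (3.3) for the two choices of $\chi$ yields $\int\psi^2(\ddot H+\gamma_n)\,d\mu\ge0$.

Since $\psi$ is arbitrary and the integrands are continuous, both inequalities of Definition 2.3 hold at every point of the support of $\mu$. □

The next lemma makes the penalty vanish along a continuation. It is in the spirit of Struwe's monotonicity trick [17].

**Lemma 3.4.** *Let $\theta<1$ and $E_k=j_k+\tau_k$, where $\tau_k\ge0$ and $\liminf j_k\ge J_*$. Suppose that $E_{k+1}\le j_k+\theta\tau_k+o(1)$, and that $j_k\to J_*$ along every subsequence on which $\tau_k\to0$. Then $j_k\to J_*$ and $\tau_k\to0$.*

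*Proof.* Given $\varepsilon>0$, there is $\delta>0$ such that, for large $k$, $E_k\ge J_*+\varepsilon$ implies $\tau_k\ge\delta$. For large $k$ it therefore implies $E_{k+1}\le E_k-(1-\theta)\delta/2$. On the other hand, $E_k<J_*+\varepsilon$ implies $E_{k+1}<J_*+2\varepsilon$ for large $k$. Thus $\limsup E_k\le J_*+2\varepsilon$, which proves both assertions. □

We can now give the main result.

**Theorem 3.5.** *The following are equivalent. Statements* (b)–(d) *are required for all $\Omega$, both choices of $V$, and all $m$ and $z$.*

(a) *The law $\sigma$ is benign.*

(b) *Every stable point $a$ of $J$ satisfies $J(a)=J_*$. In particular, it is a global minimizer.*

(c) *If $\kappa_k>0$, $a_k$ is a stable point of $J_{\kappa_k}$, and $\kappa_k(1+\|\nabla a_k\|^2)\to0$, then $J(a_k)\to J_*$.*

(d) *Let $\theta<1$, $0<\kappa_{k+1}\le\theta\kappa_k$ and $a_0\in A\cap H^1$. For each $k$, let $a_{k+1}$ be any stable point of $J_{\kappa_{k+1}}$ with*

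$$J_{\kappa_{k+1}}(a_{k+1})\le J_{\kappa_{k+1}}(a_k).$$

*Then $J(a_k)\to J_*$ and $\kappa_k\|\nabla a_k\|^2\to0$.*

*If $\sigma$ is benign, then* (c) *and* (d) *remain true when the $k$-th functional is formed with data $z_k\to z$ in $V$.*

*Proof.* Assume (a). For (b), apply Proposition 3.3 to the constant sequence $X_k=(a,\nabla u(a),\nabla z)$ with $q_k=\sigma(a)$. Its hypotheses follow from (2.4), and (2.3) gives the conclusion.

For (c), set

$$\varepsilon_k=\kappa_k(1+\|\nabla a_k\|^2),\qquad \ell_k^2=\kappa_k\varepsilon_k^{-1/2}.$$

Then

$$\ell_k^2(1+\|\nabla a_k\|^2)=\kappa_k\ell_k^{-2}=\varepsilon_k^{1/2}\to0. \tag{3.4}$$

Thus $a_k$ is slow, and by Lemma 3.1 so is $X_k=(a_k,\nabla u(a_k),\nabla z_k)$. By (2.5) and (3.4), the first two variations of the penalty tend to zero along every test sequence. Stability and (2.4) now give (3.2) and (3.3) with $q_k=\sigma(a_k)$, so $\int\Gamma(X_k)\to0$. Apply (2.3), noting that the functionals with data $z_k$ converge to $\hat J$ uniformly on $\hat A$.

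For (d), apply Lemma 3.4 with $j_k=J(a_k)$ and $\tau_k=\kappa_k\|\nabla a_k\|^2$. Its last hypothesis is (c), and the change of data contributes $o(1)$.

Conversely, let $(p,U,Z)$ be a stable triple with $\Gamma>0$. Take the Neumann space and

$$a\equiv p,\qquad z=Zx,\qquad m(v)=\int_\Omega\sigma(p)U:\nabla v .$$

Then $u(a)=Ux$, and the first condition of Definition 2.2 holds for $J$. For constant $F$, testing with restrictions of functions in $H^1(\mathbb R^d)$ and using Plancherel's theorem gives

$$\mathcal N_{\sigma(p)}(\phi F)\ge\sup_{v\in H^1(\mathbb R^d)}\int_{\mathbb R^d}\big(2\phi F:\nabla v-\sigma(p)\nabla v:\nabla v\big)=\int_{\mathbb R^d}\gamma_{\xi/|\xi|}(p,F)\,|\hat\phi(\xi)|^2\,d\xi .$$

With $F=\dot\sigma(p)U$, this proves the second condition. The penalty along any variation is nonnegative and $O(t^2)$. Hence $a$ is stable for every $\kappa\ge0$.

Let $p'$ minimize $H(\cdot,U,Z)$. By (2.2),

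$$\hat J\big((1-t)\sigma(p)+t\sigma(p')\big)=J(a)-t|\Omega|\,\Gamma(p,U,Z)+O(t^2).$$

So $J(a)>J_*$, and the constant sequence $a_k=a$ violates (b), (c) and (d). □

For $\kappa>0$, the direct method gives a minimizer of $J_\kappa$, so sequences as in (d) always exist. In particular, $\inf_AJ=J_*$ for benign laws. Statement (d) applies even when $J$ itself has no minimizer.

When $N<d$, we can also characterize the absence of spurious local minimizers directly. The condition is a restricted form of Banchoff's two-piece property [3].

**Theorem 3.6.** *Let $N<d$, and fix $\Omega$ and $V$. Every $L^\infty$-local minimizer of $J$ is global, for all $m$ and $z$, if and only if every local minimizer of $H(\cdot,U,Z)$ on $P$ is global, for all $U$ and $Z$.*

*Proof.* Suppose that $a$ minimizes $J$ within $L^\infty$-distance $r\in(0,\infty]$, and let $u=u(a)$. We claim that, for almost every $x$, the point $a(x)$ minimizes $H(\cdot,\nabla u(x),\nabla z(x))$ among points of $P$ at distance less than $r$.

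Otherwise, by separability, there are $p'\in P$, $c>0$ and a set $\Omega'$ of positive measure on which

$$|p'-a|<r,\qquad H(p',\nabla u,\nabla z)-H(a,\nabla u,\nabla z)\le-c .$$

Put $F=(\sigma(p')-\sigma(a))\nabla u$. Shrink $\Omega'$ so that $|F-F_0|^2\le\alpha c/4$ on it for a constant matrix $F_0$. Since $N<d$, there is a unit vector $n$ with $F_0n=0$.

Let $\chi$ be a periodic indicator function of mean $t$, and put $\chi_k=\chi(kn\cdot x)$. Let $a_k=p'$ on $\Omega'\cap\{\chi_k=1\}$ and $a_k=a$ elsewhere. On $\Omega'$, write

$$\chi_kF=(\chi_k-t)F_0+tF_0+\chi_k(F-F_0).$$

Lemma 3.2 and (2.2) give

$$\limsup J(a_k)-J(a)\le|\Omega'|\big(-ct+t^2|F_0|^2/\alpha+ct/4\big).$$

This is negative for small $t$, which proves the claim. Sufficiency follows from the claim and (2.3).

For necessity, let $p$ be a nonglobal local minimizer of $H(\cdot,U,Z)$. Choose $u,z\in C_c^\infty(\Omega;\mathbb R^N)$ with gradients $U,Z$ on a ball. Let $a=p$ on that ball. Elsewhere, let $a$ be a measurable selection of minimizers of $H(\cdot,\nabla u,\nabla z)$. For $m=T(\sigma(a),u,\cdot)$, identity (2.2) shows that $a$ is a local minimizer. By the claim with $r=\infty$, it is not global. □

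For example, the conductivity $\operatorname{diag}(a,1/a)$ on $[\frac12,2]$ has spurious local minimizers for $N=1$. Take $U=(2,3)$, $Z=0$ and $p=2$.

## 4. Finite dimensional approximation

Let $\Omega$ be polyhedral. Let $\mathcal T_k$ be uniformly shape-regular, quasi-uniform simplicial meshes of size $h_k$. Let $V_k\subset V$ be the continuous piecewise polynomials of a fixed positive degree, and let $I_k$ be piecewise linear nodal interpolation. Let $A_k$ consist of the continuous piecewise linear functions with nodal values in $P$.

As in [8, Section 4], the discrete coefficient is $\sigma_k(a)=I_k\sigma(a)$, which belongs to $\hat A$. Given data $z_k\in V_k$ with $z_k\to z$ in $V$, set

$$J^k(a)=\tfrac12T\big(\sigma_k(a),u^k(a)-z_k,u^k(a)-z_k\big),\qquad \mathcal E_k(a)=J^k(a)+\kappa_k\|\nabla a\|^2 .$$

Here $u^k(a)\in V_k$ is the Galerkin solution. Stability is defined using the variations $I_k\Phi(a,t\phi)$. Every local minimizer of $\mathcal E_k$ on $A_k$ is stable.

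For nested meshes, define the *copy* $a'\in A_{k+1}$ of $a\in A_k$ as follows. At a new node $y$, it takes the value of $a$ at an old node whose hat function is largest at $y$. This preserves the constraint $P$.

**Theorem 4.1.** *Let $\sigma$ be benign, and let $a_k$ be a stable point of $\mathcal E_k$.*

(i) *If $h_k^2\le C\kappa_k$ and $\kappa_k(1+\|\nabla a_k\|^2)\to0$, then $J^k(a_k)\to J_*$ and $\hat J(\sigma_k(a_k))\to J_*$.*

(ii) *There is $r_0>1$, depending only on $d$ and the mesh regularity constants, with the following property. Suppose that the meshes are nested and that*

$$h_k=h_0r^{-k},\qquad \kappa_k=\kappa_0r^{-3k/2},\qquad \mathcal E_{k+1}(a_{k+1})\le\mathcal E_{k+1}(a_k'),$$

*with $r\ge r_0$ and $\kappa_0>0$. Then the hypotheses and conclusions of* (i) *hold.*

*Proof.* We begin with an approximation property. Let $b_k\in A$ be slow at a scale $\ell_k\ge h_k$. Let $q_k\in\hat A$ satisfy $q_k-\sigma(b_k)\to0$ in measure. Lemma 3.1 gives $(q_k-\sigma(b_k))\nabla u(b_k)\to0$ in $L^2$, so $u_{q_k}-u(b_k)\to0$ in $V$.

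The Scott–Zhang operator [16] preserves homogeneous boundary values, reproduces affine functions, and is locally stable in the $H^1$ seminorm. Therefore

$$\operatorname{dist}(v,V_k)^2\le Ch_k^{-d}\iint_{x,x'\in\Omega,\ |x-x'|\le Ch_k}|\nabla v(x)-\nabla v(x')|^2\,dx\,dx' .$$

For $v=u(b_k)$ the right side tends to zero by Lemma 3.1. Céa's lemma now gives:

$(*)$ The exact solution for $q_k$, and its Galerkin approximation in $V_k$ or any larger subspace of $V$, differ from $u(b_k)$ by $o(1)$ in $V$. The corresponding MOLS values are $J(b_k)+o(1)$.

From now on, $b_k$ equals, on each simplex, the value of $a_k$ at one of its vertices. Thus $|b_k-a_k|\le Ch_k|\nabla a_k|$.

(i) Choose $\ell_k$ as in (3.4). Then $h_k/\ell_k\to0$, and $X_k=(b_k,\nabla u(b_k),\nabla z)$ is slow. Put $q_k=\sigma_k(a_k)$.

Since $z_k\in V_k$, identity (2.2) holds for the discrete problem. The maximum defining $\mathcal N$ is then taken over $V_k$, which can only decrease it.

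Along a test sequence, the first two derivatives of the discrete coefficient are $I_k(\phi_k\dot\sigma(a_k))$ and $I_k(\phi_k^2\ddot\sigma(a_k))$. They are bounded. They differ from $\phi_k\dot\sigma(b_k)$ and $\phi_k^2\ddot\sigma(b_k)$ by at most $C(h_k|\nabla a_k|+h_k/\ell_k)$, which tends to zero in measure. By $(*)$ and equi-integrability, the first variation of $J^k$ is the integral in (3.2) plus $o(1)$. The second variation is at most the bracket in (3.3) plus $o(1)$.

Estimating differences of nodal values gives (2.5) for the discrete variations, with $\|\nabla\phi\|_\infty$ in place of $\|\nabla\phi\|$. So the variations of the penalty tend to zero. Proposition 3.3 and (2.3) give $J(b_k)\to J_*$, and $(*)$ finishes the proof of (i).

(ii) Let $K\in\mathcal T_k$. The copy $a_k'$ can be nonconstant on a fine simplex in $K$ only if that simplex meets a hyperplane on which two barycentric coordinates of $K$ agree. These simplices have total volume at most $C|K|/r$. On them, $|\nabla a_k'|\le Cr|\nabla a_k|$. Thus

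$$\|\nabla a_k'\|^2\le C_0r\|\nabla a_k\|^2 .$$

Choose $r_0$ so that $\theta=C_0r^{-1/2}<1$ for $r\ge r_0$. With $\tau_k=\kappa_k\|\nabla a_k\|^2$, we obtain

$$\mathcal E_{k+1}(a_{k+1})\le J^{k+1}(a_k')+\theta\tau_k .$$

The misfits are uniformly bounded, so $\tau_k$ is bounded. Since $h_k^2/\kappa_k\to0$, it follows that $h_k\|\nabla a_k\|\to0$. Hence $b_k$ is slow at scale $h_k$.

Apply $(*)$ to $\sigma_k(a_k)$ and to $\sigma_{k+1}(a_k')$. Both $J^k(a_k)$ and $J^{k+1}(a_k')$ are then $J(b_k)+o(1)$. Lemma 3.4 applies with $j_k=J^k(a_k)$, its last hypothesis being (i). □

## 5. Identification of principal axes

For a conductivity law we identify $\sigma(p)$ with its $d\times d$ matrix. Then

$$H=\tfrac12\operatorname{tr}(\sigma(p)G),\qquad G=Z^TZ-U^TU .$$

We first allow the principal values to be unknown as well. Let $P=SO(d)\times S$ and

$$\sigma(R,s)=R\operatorname{diag}(\lambda(s))R^T. \tag{5.1}$$

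Here $\lambda$ is a diffeomorphism of a compact set $S$ onto a convex set of vectors with $\lambda_1\ge\dots\ge\lambda_d>0$. Each difference $\lambda_i-\lambda_{i+1}$ is assumed to vanish everywhere or nowhere on $S$. If $S$ is a point, this is (1.2).

**Theorem 5.1.** *If $d\ge3$ or $N=1$, the law* (5.1) *is benign.*

*Proof.* Let $((R,s),U,Z)$ be stable, and put $Q=\sigma(R,s)$. For skew $W$, the map $(R,s)\mapsto(e^{tW}R,s)$ is a two-sided deformation with $\dot\sigma=[W,Q]$. The first-order condition gives $\operatorname{tr}(W[Q,G])=0$ for all skew $W$. Hence $Q$ and $G$ commute.

Choose an orthonormal basis with $Qe_i=\lambda_i(s)e_i$ and $Ge_i=g_ie_i$, ordering the $g_i$ increasingly within each eigenspace of $Q$. If $\lambda_i>\lambda_j$, take $W=e_j\otimes e_i-e_i\otimes e_j$. Then

$$\dot\sigma=(\lambda_i-\lambda_j)(e_i\otimes e_j+e_j\otimes e_i),\qquad \ddot H=(\lambda_i-\lambda_j)(g_j-g_i).$$

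The matrix $U\dot\sigma$ has rank at most $\min\{N,2\}<d$. So it annihilates a unit vector $n$, and $\gamma_n=0$ for this $n$. Stability gives $g_j\ge g_i$. We conclude that $g_1\le\dots\le g_d$.

Given $s'\in S$, move $\lambda(s)$ linearly towards $\lambda(s')$ with $R$ fixed. This is a deformation. Since the multiplicities are constant, the $e_i$ remain eigenvectors. The first-order condition gives $\sum_i(\lambda_i(s')-\lambda_i(s))g_i\ge0$. By the rearrangement inequality for the trace of a product of symmetric matrices, every $(R',s')$ satisfies

$$\operatorname{tr}(\sigma(R',s')G)\ge\sum_i\lambda_i(s')g_i\ge\sum_i\lambda_i(s)g_i=\operatorname{tr}(QG).$$

Thus $\Gamma=0$. □

The same proof applies to a fibre law $\lambda_2I+(\lambda_1-\lambda_2)v\otimes v$ parametrized by the unit vector $v$. The next result shows that the restriction on $d$ and $N$ is sharp.

**Theorem 5.2.** *Let $d=2$ and $N\ge2$. Let $\sigma$ be given by* (1.2) *with $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)$ and $\lambda_1>\lambda_2>0$. On an annulus with Dirichlet conditions, there are smooth sources and smooth $a,a^\dagger\in A$ with the following property. For the exact data $z=u(a^\dagger)$ and every $\kappa\ge0$, the field $a$ is a strict $L^\infty$-local minimizer of $J_\kappa$, and $J_\kappa(a)>J_\kappa(a^\dagger)$.*

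*Proof.* Adding zero sources reduces the proof to $N=2$. We regard states as complex valued. Use the conformal coordinates

$$(x,y)\mapsto e^y(\cos x,\sin x),\qquad (x,y)\in\mathcal C=(\mathbb R/2\pi\mathbb Z)\times(0,\pi),$$

and express tensors in the angular and radial frame. The form $T$ and the Dirichlet integral then retain their Euclidean form on $\mathcal C$.

For a real function $\phi$ on $\mathcal C$, let $a_\phi$ be the rotation whose first column has components $(\cos\phi,\sin\phi)$ in this frame. Put $q_\phi=\sigma(a_\phi)$, $a=a_0$ and $a^\dagger=a_{\pi/2}$. Every field uniformly close to $a$ is of the form $a_\phi$ with $\phi$ small. Periodicity gives

$$\|\nabla a_\phi\|^2=2|\mathcal C|+2\|\nabla\phi\|^2 .$$

It therefore suffices to treat $\kappa=0$.

Let $\delta=\lambda_1-\lambda_2$. For small $\varepsilon>0$, set

$$u=e^{ix}\big(\sin y-\varepsilon(9\lambda_1+\lambda_2)\sin3y\big),\qquad z=e^{ix}\big(\sin y-\varepsilon(\lambda_1+9\lambda_2)\sin3y\big).$$

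Then $\lambda_1u_{xx}+\lambda_2u_{yy}=\lambda_2z_{xx}+\lambda_1z_{yy}$. So $u=u(a)$ and $z=u(a^\dagger)$ for the same smooth source, and $J(a)>0=J(a^\dagger)$.

The matrix $G$ is diagonal, and

$$G_{22}-G_{11}=16\varepsilon\delta\,g(y)+O(\varepsilon^2),\qquad g(y)=3\cos y\cos3y-\sin y\sin3y .$$

Note that $g(0)=g(\pi)=3$ and $g(\pi/2)=1$. The change in $H$ from $a$ to $a_\phi$ is $\frac12\delta(G_{22}-G_{11})\sin^2\phi$. Moreover,

$$q_\phi-q_0=\delta\phi\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(\phi^2).$$

With $u_0=e^{ix}\sin y$, we have

$$\partial_x(\phi\,\partial_yu_0)+\partial_y(\phi\,\partial_xu_0)=e^{ix}\big[\cos y\,\phi_x+i(\sin y\,\phi_y+2\cos y\,\phi)\big].$$

Put $D(\phi)=\|\cos y\,\phi_x\|_{H^{-1}}^2+\|\sin y\,\phi_y+2\cos y\,\phi\|_{H^{-1}}^2$. Since $\mathcal N_q(F)\ge\beta^{-1}\|\operatorname{div}F\|_{H^{-1}}^2$, identity (2.2) yields

$$J(a_\phi)-J(a)\ge8\varepsilon\delta^2\int g\phi^2+c_1D(\phi)-C(\varepsilon^2+\|\phi\|_\infty^2)\|\phi\|^2, \tag{5.2}$$

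where $c_1>0$ and $C$ do not depend on $\varepsilon$.

We claim that there are $c_2,C_2>0$ such that

$$\int g\phi^2+C_2D(\phi)\ge c_2\|\phi\|^2\qquad\text{for all real }\phi\in L^2(\mathcal C). \tag{5.3}$$

Otherwise there is a sequence with $\|\phi_k\|=1$, $D(\phi_k)\to0$ and $\limsup\int g\phi_k^2\le0$. Any weak limit satisfies $\partial_y(\phi\sin^2y)=0$. Being in $L^2$, it vanishes. Hence $\phi_k\to0$ in $H^{-1}$.

Let $\zeta(y)$ be a smooth cutoff supported in $(0,\pi)\setminus\{\pi/2\}$. Then $\zeta\phi_k$ and $\nabla(\zeta\phi_k)$ tend to zero in $H^{-1}$, so $\zeta\phi_k\to0$ in $L^2$ by Fourier transformation. Thus $\phi_k^2$ concentrates on $y\in\{0,\pi/2,\pi\}$, where $g\ge1$. This contradiction proves (5.3).

For $\varepsilon$ so small that $8\varepsilon\delta^2C_2\le c_1$, estimates (5.2) and (5.3) give

$$J(a_\phi)-J(a)\ge\big(8\varepsilon\delta^2c_2-C\varepsilon^2-C\|\phi\|_\infty^2\big)\|\phi\|^2 .$$

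Fixing $\varepsilon$ sufficiently small completes the proof. □

**Remark 5.3.** The hypothesis on the penalty in Theorem 3.5(c) cannot be dropped. Take the same annulus and law with $N=1$, which is a benign case. Choose exact data for which $\hat J(\bar q)>0$, where $\bar q=\frac12(\lambda_1+\lambda_2)I$.

For $\kappa>0$ and an integer $j$, minimize $J_\kappa$ over rotations through the angle $jx+\phi$, with $\phi\in H^1(\mathcal C)$. The minimizer is a local minimizer in $A\cap H^1$, and $\kappa\|\nabla\phi\|^2\le C$ independently of $j$. As $j\to\infty$, its conductivity converges weakly to $\bar q$. By lower semicontinuity, its misfit exceeds $\hat J(\bar q)/2$ for large $j$. Such local minimizers exist for every $\kappa>0$. The warm start in (d) is what avoids them.

Finally, we pass from the misfit to the parameter for the law (1.2). Let $q^\dagger=\sigma(a^\dagger)\in H^1$ and $z^\dagger=u(a^\dagger)\in C^3(\Omega)$. Write $\operatorname{dev}$ for the trace-free part of a matrix. Let $\Omega_0$ be the open set on which the pairs

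$$(\nabla z_j^\dagger,\ \operatorname{dev}\nabla^2z_j^\dagger),\qquad j=1,\dots,N,$$

span the product of $\mathbb R^d$ with the trace-free symmetric matrices. This condition is of the type used by Bal and Uhlmann [2]. The passage from weak to strong control below uses strict convexity, as in [19].

**Theorem 5.4.** (i) *For each $\Omega'\Subset\Omega_0$ there is $C$ such that, for all data $z\in V$ and all $q\in\hat A$,*

$$\|q-q^\dagger\|_{L^2(\Omega')}^2\le C\big(\hat J(q)^{1/2}+\|z-z^\dagger\|_V\big).$$

(ii) *Suppose that $d\ge3$ and $|\Omega\setminus\Omega_0|=0$. For exact data, every stable point of $J$ satisfies $\sigma(a)=q^\dagger$. For data $z_k\to z^\dagger$ in $V$, the conductivities produced in Theorem 3.5*(d) *and Theorem 4.1*(ii) *converge to $q^\dagger$ in $L^2(\Omega)$.*

(iii) *Suppose that $\Omega$ and $q^\dagger$ are smooth up to the boundary, $V=H_0^1$, and $N\ge d(d+3)/2-1$. Then $|\Omega\setminus\Omega_0|=0$ for a residual set of sources in $C^\infty(\overline\Omega;\mathbb R^N)$.*

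*Proof.* (i) Let $0\le\zeta\in C_c^\infty(\Omega_0)$ equal one on $\Omega'$. Using a $C^1$ right inverse, choose a compactly supported $w\in H^1(\Omega_0;\mathbb R^N)$ with

$$\sum_jw_j\nabla z_j^\dagger=0,\qquad \sum_jw_j\operatorname{dev}\nabla^2z_j^\dagger=\zeta\operatorname{dev}q^\dagger .$$

Differentiating the first identity gives $\sum_j\nabla z_j^\dagger\otimes\nabla w_j=-\sum_jw_j\nabla^2z_j^\dagger$.

The matrix $E=q-q^\dagger$ is symmetric and trace-free. Since $|q|\le|\Lambda|=|q^\dagger|$, we have $|E|^2\le-2E:q^\dagger$. Therefore

$$\tfrac12\int\zeta|E|^2\le-\int\zeta E:q^\dagger=T(E,z^\dagger,w)=T(q,z^\dagger-u_q,w)\le\beta\|w\|_V\|z^\dagger-u_q\|_V .$$

Now use $\|u_q-z\|_V^2\le2\hat J(q)/\alpha$.

(ii) For the data $z^\dagger$ we have $J_*=0$. Combine Theorems 3.5, 4.1 and 5.1 with (i). Then exhaust $\Omega_0$ by compact sets and use the uniform bound on the coefficients.

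(iii) The solution map is an isomorphism from smooth sources onto smooth states vanishing on the boundary. Let $\Delta(z)$ be the determinant formed by the first $d(d+3)/2-1$ pairs. For $\varepsilon>0$, the set of states with $|\{\Delta(z)=0\}|<\varepsilon$ is open.

To prove density, choose $z^0\in C_c^\infty$ whose first components agree with a basis of the linear forms and the harmonic quadratic forms outside a closed set of measure less than $\varepsilon$. At each point outside that set, $t\mapsto\Delta(z+tz^0)$ is a nonzero polynomial. By Fubini's theorem, $|\{\Delta(z+tz^0)=0\}|<\varepsilon$ for almost every $t$. Intersect these open dense sets over $\varepsilon=1/k$. □

## 6. Concluding remarks

A pointwise condition on the material law decides whether the optimality conditions for the MOLS certify a solution of the convexified problem. For principal axes, this condition separates three dimensions from two. Where it holds, the global minimizers assumed in the usual convergence theory can be replaced by warm-started local ones.

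The results have limits. The data are interior measurements, and the noise is measured in $H^1$. We obtain no rate for the continuation and no bound on the work in each local solve. For a general law that is not benign, Theorem 3.5 produces a stable point with value above $J_*$. Actual nonglobal local minimizers are constructed only in the settings of Theorems 3.6 and 5.2.
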